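# Online searching with depth-dependent turn cost: an escape criterion and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A searcher looks for a target on $m$ concurrent rays, and pays $d(x)$ whenever it turns back at depth $x$. A constant turn cost is known to add only a constant to the optimal competitive guarantee. We ask how fast $d$ may grow before this fails, and we answer the question for all positive, continuous, concave and sublinear $d$. The optimal ratio survives up to an additive constant if and only if a solution of $x''-2x'+x+d(x)/\kappa=0$, launched from zero, stays positive forever. This holds for both deterministic and randomized search, with an explicit constant $\kappa$ in each case. The least launch speed gives the optimal additive term, up to a factor that depends only on $m$. When $d(x)=cx/\ln^2x$ for large $x$, the additive term is finite exactly for $c\le\kappa/4$. For larger $c$, and targets within a known distance $R$, it is $\Theta(R^{\gamma}(\ln R)^{\gamma-1})$, where $\gamma=\exp(-\pi/\sqrt{c/\kappa-1/4})$. We also obtain the sharp second-order coefficient for star search without turn cost.

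*Keywords:* Star search, turn cost, competitive analysis, infinite programs, oscillation theory.

## 1. Introduction

A searcher who does not know where its target lies must repeatedly abandon one direction in favor of another. The standard model of this situation is *star search*. There are $m\ge2$ rays with a common origin, at which the searcher starts, and a target lies on an unknown ray at an unknown distance $h$. The case $m=2$ is the *linear search problem*. A strategy is $(\alpha,B)$-*competitive* if it always finds the target at cost at most $\alpha h+B$. For a randomized strategy, cost means expected cost.

Abandoning a ray may carry a charge of its own, called the *turn cost*. If this charge is constant, then the optimal ratio $\alpha$ is unchanged, and the unboundedly many turns are all paid for by a finite $B$. We then say that the turn cost is *absorbed*.

In this paper the charge depends on the depth at which the searcher turns. For example, when the rays represent interleaved computations, the cost of shutting one down may grow with the time for which it has run. Our question is the following: *which turn costs are absorbed, and how large is the additive term for those that are not?*

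### 1.1. Related work

Without turn cost, the optimal deterministic ratio is $1+2M$ with $M=m^m/(m-1)^{m-1}$. It is attained by visiting the rays cyclically to depths $a^i$, where $a=m/(m-1)$ [3, 4, 12]. The optimal randomized ratio is determined in [13, 14]. The book [1] gives further background.

For a constant turn cost $d$, Demaine, Fekete and Gal [11] gave a $(1+2M,(M-m)d)$-competitive strategy and proposed a lower bound by infinite linear programming. Angelopoulos, Arsénio and Dürr [2] showed that the infinite dual can certify false bounds. They proved optimality with finitely supported dual solutions, generated by a recurrence with a double characteristic root. It is also shown in [11] that a constant turn cost preserves the randomized ratio on the line. Bose and De Carufel [6] treat affine costs on the line, and Czyzowicz *et al.* [9] study terrain-dependent speeds. We know of no earlier work on which unbounded turn costs are absorbed.

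The closest results concern lower-order terms without turn cost, for deterministic strategies. López-Ortiz and Schuierer [16] proved that for targets at distances in $[1,D]$ the optimal ratio is $1+2M-\Theta(1/\log^2D)$. They also showed that the depths $\sqrt{1+i/m}\,a^i$ achieve a saving of this order without knowledge of $D$. On the line with $D$ known, the exact solution of Bose, De Carufel and Durocher [7] gives the ratio $9-(8\pi^2+o(1))/\log_2^2D$.

### 1.2. Contribution of this paper

The limiting dual solution of [2] decays like $a^{-i}$, while the optimal depths grow like $a^i$. This suggests that $d$ is absorbed whenever $\sum_i d(a^i)a^{-i}$ converges. We show that this guess is false, and we find the correct criterion. Our results hold for the *admissible* turn costs of Section 2.1, which include all positive, continuous, concave and sublinear functions.

The main result (Theorem 3) compares the searcher with a particle that obeys a second-order differential equation. Let $R$ be a known bound on the distance of the target, with $d(R)\le R$, or let $R=\infty$. Up to a factor depending only on $m$, the optimal additive term is the speed at which the particle must be launched to reach height $R$. In particular, $d$ is absorbed exactly when the escape speed is finite. The number of rays and the use of randomness enter the equation only through one constant $\kappa$.

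We then locate the threshold at $\frac{\kappa}{4}x/\ln^2x$, show that the critical cost is itself absorbed, and find the order of the additive term above the threshold (Theorem 4). This also determines the best second-order coefficient in the classical problem with no turn cost and no distance bound (Corollary 5). On the line, a deterministic searcher can guarantee cost
$$9h-\frac{2h}{\log_2^2h}+O(1),$$
and the coefficient $2$ cannot be increased. The order of this term and the shape of the critical strategy are due to [16]. What is new is the optimal coefficient, for which [7] gives only the upper limit $8\pi^2$, together with its value for every $m$ and for randomized search.

We use several ideas from elsewhere. Representing a randomized strategy by one monotone function follows the bidding functions of [10]. Our lower bound slides a compactly supported subsolution, as in the study of elliptic equations and travelling fronts [5, 19], and an analogue of $\kappa$ appears for fronts in [8]. Our equation is equivalent to a nonlinear Euler equation, whose oscillation threshold is due to Sugie, Hara and Kita [17, 18]. All the facts that we need from these sources are proved below.

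Section 2 reduces arbitrary strategies to an infinite program. Section 3 states the main results and derives them from a series of lemmas on the differential equation, which are proved in Section 4.

## 2. Infinite programs for depth-dependent turn costs

### 2.1. Preliminaries and definitions

A function $d:[0,\infty)\to(0,\infty)$ is *admissible* if it is continuous and nondecreasing, and $d(x)/x$ is nonincreasing and tends to $0$ at infinity. For such a function and $x,y>0$,
$$y\le\theta x\ \text{ and }\ \theta\ge1\quad\Longrightarrow\quad d(y)\le\theta\,d(x).\tag{1}$$

A *deterministic strategy* is a sequence of *excursions*, each of which follows a ray to some depth $x>0$ and returns to the origin. A *randomized strategy* is a probability distribution over such sequences. An excursion costs
$$w(x)=2x+d(x),$$
where $d(x)$ includes any charge for turning at the origin. We set $w(0)=0$. The cost of finding a target at distance $h$ is $h$ plus the *overhead*, which is the total cost of the excursions that precede the successful one.

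We treat the two models together by means of a measure $\nu$ on $\mathbb R$. In the deterministic model, $\nu$ is the counting measure on the integers $y\le m-1$. In the randomized model, $\nu$ is the average of the Lebesgue measures on the half-lines $(-\infty,k]$, for $k=0,\dots,m-1$. For $r>0$ let
$$C(r)=\int e^{ry}\,d\nu(y)=\begin{cases}\dfrac{e^{mr}}{e^r-1}&\text{(deterministic)},\\[2ex] \dfrac{1+e^r+\dots+e^{(m-1)r}}{mr}&\text{(randomized)}.\end{cases}$$
This function is strictly convex and has a unique minimizer $\lambda$. We define
$$M=C(\lambda),\qquad \kappa=\frac{\lambda^2C''(\lambda)}{C(\lambda)}.\tag{2}$$
In each model, $1+2M$ is the optimal competitive ratio without turn cost [12, 13, 14].

In the deterministic model, $\lambda=\ln a$ and
$$\kappa=m(m-1)\ln^2\frac{m}{m-1}.$$
Here $\kappa<1$, because $\ln a<(a-1)/\sqrt a$. In the randomized model $\kappa>1$. Indeed, the function $G(r)=rC(r)$ satisfies $\lambda G'=G$ and $\kappa=\lambda^2G''/G$ at $r=\lambda$, and $G'^2<GG''$ by the Cauchy–Schwarz inequality. On the line, the two values of $\kappa$ are approximately $0.961$ and $1.278$.

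For $0<R\le\infty$, let $B(R)$ be the infimum of all $B$ such that some strategy has (expected) overhead at most $2Mh+B$ for every target at distance $h\le R$. The strategy may depend on $R$, and $\inf\emptyset=\infty$. Thus $d$ is absorbed if and only if $B(\infty)<\infty$.

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The letter $K$ denotes positive constants that depend only on $m$ and may change from one occurrence to the next.

### 2.2. A common formulation for deterministic and randomized search

A *profile* is a nondecreasing, left-continuous function $p:\mathbb R\to[0,\infty)$ that vanishes near $-\infty$ and equals $R$ near $+\infty$. If $R=\infty$, we require instead that $p$ tend to infinity. Consider the constraints
$$\int w(p(s+y))\,d\nu(y)\le 2Mp(s)+B\qquad\text{for all }s\text{ with }p(s)<R.\tag{$\mathcal P$}$$
For deterministic search with constant $d$, these correspond to the primal constraints of [2, 11]. In general they are nonlinear.

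**Theorem 1.** *Let $d$ be admissible. In each model the following hold.*

*(i) If a profile satisfies $(\mathcal P)$, then $B(R)\le B$.*

*(ii) If $R<\infty$ and $B>B(R)$, then some profile satisfies $(\mathcal P)$.*

*Proof.* (i) In the deterministic model, search ray $n \bmod m$ to depth $p(n)$, for the successive integers $n$ with $p(n)>0$. Given $h\le R$, let $n$ be the last integer with $p(n)<h$. The overhead is at most $\sum_{j\le n+m-1}w(p(j))\le2Mh+B$.

In the randomized model use the depths $p(n+\xi)$, with $\xi$ uniform in $[0,1)$, and apply an independent uniform cyclic shift to the rays. Let $s_0=\sup\{s:p(s)<h\}$. Almost surely, the overhead consists of the excursions with $n+\xi<s_0+k$, where $k$ is uniform in $\{0,\dots,m-1\}$ and independent of $\xi$. Its expectation is
$$\frac1m\sum_{k=0}^{m-1}\int_{-\infty}^{s_0+k}w(p(s))\,ds.$$
Letting $s\uparrow s_0$ in $(\mathcal P)$ bounds this by $2Mh+B$.

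(ii) Take a strategy with additive term $B$. Cap its depths at $R$, and stop it once every ray has been searched to depth $R$. Almost surely it is now finite.

In the deterministic model we use the standard sorting argument. Delete the excursions that cover no new ground, and let $x_1\le x_2\le\cdots$ be the remaining depths in sorted order. Put $x_n=0$ for $n\le0$, and $x_n=R$ beyond the end of the list.

Suppose that $x_n<h\le R$, and place the target at distance $h$ on the last ray to be searched to that depth. The overhead includes all excursions of depth less than $h$, and at least $m-1$ others. Hence $\sum_{j\le n+m-1}w(x_j)\le2Mh+B$. Letting $h\downarrow x_n$ shows that $p(s)=x_{\lceil s\rceil}$ satisfies $(\mathcal P)$.

For the randomized model, let $x=(x_i)$ be a finite list of positive depths in order of execution. Define
$$n_i(h)=\#\{j\le i:x_j\ge h\},\qquad \rho(n)=(m-n)_+,\qquad \Phi_x(h)=\frac1m\sum_i w(x_i)\,\rho(n_i(h)).$$
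After excursion $i$, at least $\rho(n_i(h))$ rays have not been searched to depth $h$. So $\Phi_x(h)$ is a lower bound on the overhead at distance $h$, averaged over the rays. The next lemma takes the place of sorting. For earlier work on the optimality of cyclic search in expectation, see [13, 15].

**Lemma 2.** *For every finite list $x$ there is a random nondecreasing finite list $X$ such that $\mathbb E\,\Phi_X(h)\le\Phi_x(h)$ for all $h$. It uses only values that occur in $x$, and it contains the largest of them at least as often as $x$ does.*

*Proof.* Let $j$ be the first index with $x_j>x_{j+1}$. Put $W=w(x_j)$, $W'=w(x_{j+1})$ and
$$D=\sum_{i>j+1:\ n_i(x_{j+1})\le m}w(x_i).$$
Choose one of three moves, with probabilities proportional to $D$, $W-W'$ and $W'$ respectively: *swap* the two entries, *delete* $x_{j+1}$, or *raise* $x_{j+1}$ to $x_j$.

Fix $h$ and let $k=n_{j-1}(h)$. Let $\chi=1$ if $k+2\le m$, and $\chi=0$ otherwise. The change in $m\Phi_x(h)$ is at most the following.

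| | swap | delete | raise |
|---|---|---|---|
| $h>x_j$ | $0$ | $-W'\rho(k)$ | $(W-W')\rho(k)$ |
| $x_{j+1}<h\le x_j$ | $W'$ | $-W'\rho(k+1)$ | $(W-W')\rho(k+1)-D$ |
| $h\le x_{j+1}$ | $-(W-W')\chi$ | $-W'\rho(k+2)+\chi D$ | $(W-W')\rho(k+2)$ |

Only two of these entries involve the terms with $i>j+1$. In the second row, raising saves $w(x_i)$ whenever $n_i(h)<m$. Since $n_i(h)\le n_i(x_{j+1})-1$, it saves at least $D$. In the third row, deleting adds $w(x_i)$ whenever $n_i(h)\le m$. Since $n_i(h)\ge\max\{n_i(x_{j+1}),k+2\}$, it adds at most $\chi D$.

With the chosen weights, every row sums to zero. We repeat the step until the list is nondecreasing. Each move lexicographically decreases the triple formed by the length, the negated sum of the entries, and the number of inversions. Only finitely many lists can occur, so the process stops after a bounded number of steps. No move removes a largest entry. □

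Apply Lemma 2 to each realization of the strategy. We obtain a random nondecreasing list $X$ that ends with at least $m$ copies of $R$ and satisfies $\mathbb E\,\Phi_X(h)\le2Mh+B$ for $h\le R$. Append infinitely many further copies of $R$. If $I(h)$ is the number of entries less than $h$, then
$$\Phi_X(h)=\frac1m\sum_{k=0}^{m-1}\ \sum_{i\le I(h)+k}w(X_i).$$
Since $d(0)>0$, the expectation $\Lambda(h)=\mathbb E\,I(h)$ is finite. Define the profile
$$p(s)=\sup\{h\in(0,R]:\Lambda(h)<s\},\qquad\sup\emptyset=0.$$
It maps Lebesgue measure on $(0,\infty)$ to the measure $\pi(A)=\mathbb E\,\#\{i:X_i\in A\}$.

Counting only the first $I(h)+k$ entries gives a measure that is dominated by $\pi$ and has mass $\Lambda(h)+k$. As $w$ is increasing, the expected cost of these entries is at least $\int_0^{\Lambda(h)+k}w(p(s))\,ds$. Finally, $p(s)<h\le R$ implies $\Lambda(h)\ge s$. Therefore $\int w(p(s+y))\,d\nu(y)\le2Mh+B$, and we let $h\downarrow p(s)$. □

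## 3. Finding the order of the optimal additive term

For $v>0$, the *trajectory with launch speed $v$* is the solution of
$$x''-2x'+x+\frac{d(x)}{\kappa}=0,\qquad x(0)=0,\quad x'(0)=v,\tag{3}$$
followed until its first positive zero $\beta\le\infty$. The double characteristic root of the linear part of (3) is the counterpart of the double root in [2]. We define
$$H(v)=\sup_{0<t<\beta}x(t),\qquad V(R)=\inf\{v>0:H(v)\ge R\}.$$
We will see that $H$ is nondecreasing, and that $H(v)=\infty$ exactly when $\beta=\infty$. Thus $V(\infty)$ is the *escape speed*.

**Theorem 3.** *For every $m\ge2$ there is a constant $K$ with the following property. Let $d$ be admissible, and let either $d(R)\le R<\infty$ or $R=\infty$. Then, in both the deterministic and the randomized model,*
$$V(R)/K\le B(R)\le K\,V(R).$$
*In particular, $d$ is absorbed if and only if some trajectory of (3) never returns to zero.*

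*Proof.* The two constructions are carried out in Section 4. Lemma 10 turns a trajectory that reaches $R$ into a feasible profile, which gives the upper bound. Lemma 9 turns a trajectory that falls back before reaching $R$ into an obstruction to all profiles, which gives the lower bound for finite $R$. The lower bound for $R=\infty$ follows, because $B(\infty)\ge B(R)$ and, by monotonicity of $H$, $V(\infty)=\sup_{R<\infty}V(R)$. □

For a constant turn cost we have $(e^{-t}x)'=v-(1-e^{-t})d/\kappa$, so $V(\infty)=d/\kappa$. This is consistent with the exact value $(M-m)d$ of [2, 11]. We next apply the theorem at the boundary of the absorbed costs.

**Theorem 4.** *Let $c>0$, and let $d$ be admissible with*
$$d(x)=\frac{x}{\ln^2x}\left(c+O\Big(\frac1{\ln x}\Big)\right)\qquad(x\to\infty).\tag{4}$$
*In each model, $d$ is absorbed if and only if $c\le\kappa/4$. If $c>\kappa/4$, then as $R\to\infty$,*
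$$B(R)=\Theta\big(R^{\gamma}(\ln R)^{\gamma-1}\big),\qquad\gamma=\exp\left(-\frac{\pi}{\sqrt{c/\kappa-1/4}}\right),$$
*with implied constants that depend on $m$ and $d$.*

*Proof.* For $c\le\kappa/4$, Lemma 11 shows that $V(\infty)<\infty$. For $c>\kappa/4$, Lemma 12 gives $H(v)=\Theta(v^{1/\gamma}(\ln v)^{1/\gamma-1})$. Inverting this relation yields $V(R)=\Theta(R^\gamma(\ln R)^{\gamma-1})$. Now apply Theorem 3. □

Recall that $\kappa<1$ in the deterministic model and $\kappa>1$ in the randomized one. Hence an admissible cost that eventually equals $x/(4\ln^2x)$ is absorbed by randomized search for every $m$, and by deterministic search for no $m$.

**Corollary 5.** *Consider star search without turn cost, in either model, and let $c>0$. There is a strategy whose (expected) cost is at most*
$$(1+2M)h-Mc\,\frac{h}{\ln^2h}+O(1)$$
*for all targets at distance $h\ge2$ if and only if $c\le\kappa/4$.*

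*Proof.* Let $\psi(z)=cz/(2\ln^2z)$ for large $z$. Extend $\psi$ to $[0,\infty)$ by a tangent line, so that it is positive, concave and increasing, with slope at most $1/2$. The map $z\mapsto z-\psi(z)$ is convex and increasing, and vanishes at some $z_0>0$. Its inverse $\zeta:[0,\infty)\to[z_0,\infty)$ is concave. Hence
$$d(x)=2(\zeta(x)-x)=2\psi(\zeta(x))$$
is admissible and satisfies (4), and $w(x)=2\zeta(x)$ for $x>0$.

Replacing every depth $x$ by $\zeta(x)$ gives a bijection between strategies with turn cost $d$ and strategies without turn cost whose depths exceed $z_0$. The overhead at distance $h$ becomes the overhead at distance $z=\zeta(h)$, and $2Mh=2Mz-Mcz/\ln^2z$ for large $z$.

Excursions of depth at most $z_0$ can be dropped without harming targets beyond $z_0$. On each ray the overhead is nondecreasing in the distance, so bounded distances affect only the $O(1)$ term. Thus the required strategy exists exactly when $d$ is absorbed, and Theorem 4 applies. □

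On the line, the critical coefficient $M\kappa/4$ equals $2\ln^22$ for deterministic search, which gives the bound stated in the introduction. For randomized search it is approximately $0.574$.

## 4. Analysis of the differential equation

This section proves the lemmas used in Theorems 3 and 4. Throughout, $d$ is admissible and the model is fixed.

We first rewrite $(\mathcal P)$. Let $Y$ be the random variable $\lambda y$, where $y$ is drawn from the probability measure $e^{\lambda y}d\nu(y)/M$. By (2),
$$\mathbb E\,Y=\lambda C'(\lambda)/M=0,\qquad\mathbb E\,Y^2=\kappa.$$
For a function $f\ge0$ define
$$Tf(t)=\tfrac12\,\mathbb E\big[e^{-Y}w(f(t+Y))\big].$$
The operator $T$ is monotone and commutes with translations. For the rescaled profile $P(t)=p(t/\lambda)$, the constraints $(\mathcal P)$ read
$$TP(t)\le P(t)+\frac{B}{2M}\qquad\text{whenever }P(t)<R.\tag{5}$$

The link between (5) and (3) is the kernel
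$$q(y)=\mathbb E(Y-y)_+-(-y)_+=\begin{cases}\mathbb E(Y-y)_+,&y\ge0,\\ \mathbb E(y-Y)_+,&y\le0.\end{cases}$$
It is nonnegative, and its integral is $\mathbb E\,Y^2/2=\kappa/2$.

**Lemma 6.** *We have $e^y/K\le q(y)\le Ke^y$ for $y\le0$. Moreover, $Y$ can be coupled with a random variable $Z$ of density $2q/\kappa$ so that $Y\le L$ and $|Y-Z|\le L$, where $L\ge1$ depends only on $m$.*

*Proof.* By the definition of $\nu$, the probability $\Pr(Y\le y)$ is within a constant factor of $e^y$ for $y\le0$. Integrating once gives the same estimate for $q(y)$, and integrating again gives it for $\Pr(Z\le y)$. Both variables are at most $(m-1)\lambda$. So both quantile functions have the form $\ln\xi+O(1)$, uniformly in $\xi\in(0,1)$. Evaluate them at the same uniform $\xi$. □

Now consider a trajectory, and put $u(t)=e^{-t}x(t)$. Equation (3) becomes
$$u''=-g/\kappa,\qquad g(t)=e^{-t}d(x(t))\quad(0<t<\beta).$$
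Set $g=0$ outside $(0,\beta)$, and extend $u$ affinely to a concave $C^1$ function on $\mathbb R$. Then $u(t)\le vt$ everywhere. If $\beta=\infty$, then $u$ is nondecreasing and $x$ tends to infinity. If $\beta<\infty$, we write $\sigma=-u'(\beta)>0$, and $u(t)\le\sigma(\beta-t)$ everywhere.

Since $u(t)=vt-\kappa^{-1}\int(t-s)_+\,g(s)\,ds$, the definitions of $q$ and $Z$ give the exact identity
$$\mathbb E\,u(t+Y)+\tfrac12\,\mathbb E\,g(t+Z)=u(t).\tag{6}$$
Away from the endpoints, this has the form of the equation $Tx=x$, except that the turn cost is sampled at $t+Z$ instead of $t+Y$. We compensate by adding or subtracting a positive convex function $\ell$. If $\beta=\infty$, let $\ell\equiv Lv$. Otherwise let
$$\ell(s)=\frac{2L}{\beta+4L}\max\big\{v(\beta+4L-s),\ \sigma(s+4L)\big\},$$
whose slopes lie in $[-v/2,\sigma/2]$.

**Lemma 7.** *The trajectory is unique, and the following hold.*

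*(a) $H$ is nondecreasing.*

*(b) If $d(r)\ge\varepsilon r$, with $r,\varepsilon>0$, then $r\le K_\varepsilon V(r)$, where $K_\varepsilon$ depends only on $m$ and $\varepsilon$.*

*(c) If $\beta<\infty$, then $H\le\sigma e^\beta\le K(H+d(H))$, where $H=H(v)$.*

*(d) If $|s-s'|\le L$, then $|u(s)-u(s')|\le\ell(s)$.*

*Proof.* While $y=x'$ is positive, it satisfies
$$\frac{dy}{dx}=2-\frac{x+d(x)/\kappa}{y},\qquad y(0)=v.$$
The right side is locally Lipschitz in $y>0$, which gives uniqueness at the launch. Uniqueness afterwards holds because, by (1), $d$ is locally Lipschitz on $(0,\infty)$.

(a) The function $\ln x=t+\ln u$ is strictly concave. So $[0,H(v))$ is the maximal interval on which the above equation has a positive solution. Solutions with different initial values cannot cross.

(b) Suppose that the trajectory first reaches $r$ at time $\tau$. On $(0,\tau]$ we have $u>0$ and $u''\le-\varepsilon u/\kappa$. Sturm comparison gives $\tau\le\pi\sqrt{\kappa/\varepsilon}$, and $r\le v\tau e^\tau$.

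(c) The first inequality follows from $x(t)\le\sigma(\beta-t)e^t$. For the second, $g\le e^{1-\beta}d(H)$ on $[\beta-1,\beta]$. Taylor's formula at $\beta$ then gives
$$e^{1-\beta}H\ge u(\beta-1)\ge\sigma-e^{1-\beta}d(H)/(2\kappa).$$

(d) If $\beta=\infty$, then $0\le u'\le v$ and the claim is immediate. Otherwise it suffices to show that $L|u'(\xi)|\le\ell(s)$ whenever $|\xi-s|\le L$.

Suppose that $\xi\le\beta/2$. We have $u'(\xi)\le v$, with equality for $\xi\le0$. For $\xi>0$, concavity gives
$$-u'(\xi)\le\frac{u(\xi)}{\beta-\xi}\le\frac{v\xi}{\beta-\xi}\le v.$$
Also $s\le\beta/2+L$, so $\ell(s)\ge Lv$. The case $\xi\ge\beta/2$ is symmetric, with $\sigma$ in place of $v$. □

As in [2], our certificate for the lower bound has bounded support. Since the program is nonlinear, a comparison principle replaces weak duality.

**Lemma 8.** *Let $R<\infty$. Let $f:\mathbb R\to[0,R)$ be continuous, and positive exactly on a nonempty bounded interval $(t_0,t_1)$. If $Tf\ge f+b$ on $[t_0,t_1]$, then $B(R)\ge2Mb$.*

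*Proof.* Let $B>B(R)$. By Theorem 1 there is a profile $P$ satisfying (5). Consider the shifts $\tau$ for which $f\le P(\cdot+\tau)$. They form a closed set that contains all large $\tau$ and is bounded below. Let $\tau^*$ be its minimum.

For a sequence $\tau_n\uparrow\tau^*$ with $\tau_n<\tau^*$, choose $s_n\in(t_0,t_1)$ with $P(s_n+\tau_n)<f(s_n)$. Let $s$ be a limit point of $(s_n)$. A profile is lower semicontinuous, so $P(s+\tau^*)\le f(s)<R$. Therefore
$$f(s)+b\le Tf(s)\le TP(s+\tau^*)\le f(s)+\frac{B}{2M}.\qquad\square$$

**Lemma 9.** *If $d(R)\le R<\infty$, then $B(R)\ge V(R)/K$.*

*Proof.* Choose $r\le R$ with $d(r)=r$. By Lemma 7(b), $V(R)\ge r/K_1$. It therefore suffices to prove $B(R)\ge v/K$ for every $v$ with $r/(2K_1)\le v<V(R)$. For such $v$ we have $H(v)<R$, hence $\beta<\infty$. We also have $d(v)\le\max\{v,r\}\le Kv$.

On $[0,1]$ we get $g\le d(ev)\le Kv$, and so $u(t)\ge vt-Kvt^2$. It follows that $v/K\le\max u\le\sigma\beta$. Together with Lemma 7(c), this gives
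$$v/\beta\le K\sigma,\qquad\sigma e^\beta\le KR.\tag{7}$$

Let $\phi=u+\ell$. This function is positive on $[0,\beta]$, and negative at $-4L$ and at $\beta+4L$. Its slope is at least $v/2$ on $(-\infty,0]$ and at most $-\sigma/2$ on $[\beta,\infty)$. Hence $\phi$ is positive exactly on an interval $(t_0,t_1)\subset(-4L,\beta+4L)$, and
$$\phi_-(s)\ge\tfrac v2\,(t_0-s)_+\qquad\text{for all }s.\tag{8}$$
For $s\in(t_0,t_1)$, the bounds (7) give
$$e^s\phi(s)\le H(v)+2Le^{\beta+4L}\max\{v/\beta,\,2\sigma\}\le KR.$$
So there is a constant $\eta\in(0,e^{-L}]$, depending only on $m$, such that $f(s)=\eta e^s\phi_+(s)$ is everywhere less than $R$.

Suppose that $|s-s'|\le L$ and $s'\in(0,\beta)$. By Lemma 7(d), $\phi(s)\ge u(s')>0$. Thus $x(s')\le\theta f(s)$ with $\theta=e^{s'-s}/\eta\ge1$, and (1) gives $d(f(s))\ge\eta e^sg(s')$. Consequently
$$w(f(s))\ge\eta e^s\big(2\phi_+(s)+g(s')\big).$$
This also holds when $s'\notin(0,\beta)$, since then $g(s')=0$.

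Take $s=t+Y$ and $s'=t+Z$, with $t\in[t_0,t_1]$. Write $\phi_+=u+\ell+\phi_-$, and apply (6) to $u$, Jensen's inequality to $\ell$, and (8) to $\phi_-$. We obtain
$$Tf(t)\ge\eta e^t\Big(\phi(t)+\tfrac v2\,q(t_0-t)\Big)\ge f(t)+\frac vK,$$
where the last step uses Lemma 6 and $t_0\ge-4L$. Lemma 8 completes the proof. □

**Lemma 10.** *If $d(R)\le R<\infty$ or $R=\infty$, then $B(R)\le KV(R)$.*

*Proof.* We may assume that $V(R)<\infty$. Put $N=32L$ and $\varepsilon=\kappa/(2N(N+2))$.

If $R<\infty$ and $d(R)\ge\varepsilon R$, search each ray once to depth $R$. Then $B(R)\le3mR\le KV(R)$ by Lemma 7(b). Otherwise, choose $r<R$ with $d(r)=\varepsilon r$, and let $v=\max\{2V(R),r\}$. By Lemma 7(a) and (b),
$$H(v)\ge R,\qquad v\le KV(R),\qquad d(v)\le\varepsilon v.$$
The last inequality and (1) give $g(t)\le\varepsilon(u(t)+ve^{-t})$ on $(0,\beta)$.

*The ends of the trajectory.* On $[0,N]$ we have $g\le\varepsilon(N+1)v$, and hence $u'\ge v/2$. So $\beta>N$ and $u(N)\ge vN/2$.

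Suppose that $\beta<\infty$. Then $vN/2\le u(N)\le\sigma\beta$. On $[\beta-N,\beta]$ we have $u\le\sigma N$ and
$$ve^{-t}\le2\sigma(\beta/N)e^{N-\beta}\le2\sigma,$$
so $g\le\varepsilon(N+2)\sigma$ there. It follows that $u(\beta-s)\ge\sigma s/2$ for $0\le s\le N$, and in particular that $\sigma N/2\le v\beta$. Substituting $\sigma/\beta\le2v/N$ and $v/\beta\le2\sigma/N$ in the definition of $\ell$ gives
$$\ell\le5Lv\ \text{ on }[0,N],\qquad\ell\le5L\sigma\ \text{ on }[\beta-N,\beta].$$
The first of these bounds also holds when $\beta=\infty$.

*The profile.* Let $\phi=u-\ell$ and $f(s)=e^{N+s}\phi_+(s)$. The function $\phi$ is concave, its slope is at most $2v$, and $\phi(0)<0<\phi(N)$. So $f$ is positive and log-concave on an interval that begins at some $t_0\in(0,N)$.

If $\beta=\infty$, then $f$ increases to infinity. If $\beta<\infty$, then on $[\beta-N,\beta-N/2]$ we have $\phi\ge8L\sigma-5L\sigma\ge\sigma$, and hence $f\ge\sigma e^\beta\ge R$ by Lemma 7(c).

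Let $t_R$ be the first time at which $f=R$, with $t_R=\infty$ if $R=\infty$. By log-concavity, $f$ is nondecreasing up to $t_R$, and for finite $R$ we have $f\ge R$ on $[t_R,t_R+L]$. Let $P=f$ up to $t_R$, and $P=R$ afterwards. Then $P$ is a profile, and
$$P(s)\le f(s),\qquad\phi_-(s)\le2v\,(t_0-s)_+\qquad\text{for }s\le t_R+L.\tag{9}$$

*Feasibility.* Suppose that $|s-s'|\le L$ and $\phi(s)>0$. By Lemma 7(d), $u(s')\ge\phi(s)>0$. So $s'\in(0,\beta)$ and $f(s)\le\theta x(s')$, with $\theta=e^{N+s-s'}\ge1$. By (1),
$$w(f(s))\le e^{N+s}\big(2\phi_+(s)+g(s')\big).$$
This also holds when $\phi(s)\le0$, since $w(0)=0$.

Take $s=t+Y$ and $s'=t+Z$, with $t_0\le t<t_R$. Write $\phi_+=u-\ell+\phi_-$, and use (6), Jensen's inequality, (9) and Lemma 6. We obtain
$$TP(t)\le Tf(t)\le e^{N+t}\big(\phi(t)+2v\,q(t_0-t)\big)\le P(t)+Kv.$$
For $t<t_0$, monotonicity of $P$ gives $TP(t)\le TP(t_0)\le Kv$. Thus (5) holds with $B=Kv$, and Theorem 1(i) applies. □

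It remains to study (3) for the costs (4). The substitution $\tau=e^{2t}$ turns (3) into
$$\tau^2x_{\tau\tau}+\tfrac14\big(x+d(x)/\kappa\big)=0,$$
and $c=\kappa/4$ corresponds to the oscillation constant $1/16$ of [17, 18]. We give direct arguments, because we also need the heights of the trajectories. From here on, implied constants may depend on $d$.

**Lemma 11.** *If (4) holds with $c\le\kappa/4$, then $V(\infty)<\infty$.*

*Proof.* By (4) there is a constant $A$ such that
$$\frac{d(x)}{\kappa x}\le\frac1{4(\ln x-A)^2}\qquad\text{whenever }\ln x\ge A+1.$$
As $v\to\infty$ we have $g\le d(ev)=o(v)$ on $[0,1]$, so $u(1)$ and $u'(1)$ are both $(1+o(1))v$. Fix $v$ with $u(1)\ge e^A$ and $u'(1)>u(1)/2$. Let
$$S(t)=\sqrt t\,u'(t)-\frac{u(t)}{2\sqrt t},$$
so that $S(1)>0$. For $t\ge1$, as long as $u'$ remains positive, we have $\ln x\ge t+A$. Hence $S'=\sqrt t\,\big(u''+u/(4t^2)\big)\ge0$. At a first zero of $u'$ we would have $S<0$, which is impossible. So $u$ increases forever and $\beta=\infty$. □

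**Lemma 12.** *Suppose that (4) holds with $c>\kappa/4$. Let $\omega=\sqrt{c/\kappa-1/4}$ and $\Gamma=e^{\pi/\omega}$. Then $H(v)=\Theta(v^\Gamma(\ln v)^{\Gamma-1})$ as $v\to\infty$.*

*Proof.* Put $\alpha=\ln(v\ln v)$, and rescale by
$$t=\alpha(s-1),\qquad U(s)=\frac{u(t)}{\alpha v}.$$
Then $U(1)=0$, $U'(1)=1$, and
$$x=\frac{\alpha}{\ln v}\,e^{\alpha s}U,\qquad U''=-\alpha^2\,\frac{d(x)}{\kappa x}\,U.$$
Let $s_1=1+\beta/\alpha$ and $J=[1,\min\{s_1,2\Gamma\}]$. On $J$ we have $0\le U\le2\Gamma$. We claim that, uniformly on $J$,
$$U''+\frac{c}{\kappa s^2}\,U=O(1/\alpha).\tag{10}$$

Where $U\ge1/\alpha$, we have $\ln x=\alpha s+\ln U+o(1)$ and $\ln U=O(\ln\alpha)$. By (4), the left side of (10) is then $O(U(1+|\ln U|)/\alpha)=O(1/\alpha)$.

For fixed $s$, the expression for $-U''$ is a constant multiple of $d(x)$, so it is nondecreasing in the value of $U$. At the value $1/\alpha$ it is $O(1/\alpha)$, by the previous estimate. Hence both terms of (10) are $O(1/\alpha)$ where $U<1/\alpha$. This proves the claim.

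By variation of constants, $U$ and $U'$ are within $O(1/\alpha)$ of $U_0$ and $U_0'$ on $J$, where
$$U_0(s)=\omega^{-1}\sqrt s\,\sin(\omega\ln s).$$
The function $U_0$ is positive on $(1,\Gamma)$, with $U_0'(1)=1$ and $U_0'(\Gamma)=-\Gamma^{-1/2}$. Since $U\ge0$ on $J$, we get $s_1\le\Gamma+O(1/\alpha)$. Since $U(s_1)=0$ and $U'(s_1)<0$, we then get $s_1=\Gamma+O(1/\alpha)$. Therefore
$$\beta=\alpha(\Gamma-1)+O(1),\qquad\sigma=-vU'(s_1)=\Theta(v).$$
By Lemma 7(c) and sublinearity of $d$, we conclude that $H(v)=\Theta(\sigma e^\beta)=\Theta\big(v(v\ln v)^{\Gamma-1}\big)$. □

## 5. Conclusion

Among admissible turn costs, we have characterized those that leave the optimal ratio of star search intact up to an additive constant. One differential equation decides the question for any number of rays, with or without randomization. It also gives the additive term up to a factor that depends only on $m$. We have not determined the exact additive term for a nonconstant turn cost, nor optimized this factor.

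Two extensions seem to need new ideas. If $d(x)/x$ is not monotone, as for a staircase cost, then the searcher can aim its turns at the cheap depths, and inequality (1) is no longer available. If each ray has its own cost function, then the reduction of Section 2 to a single profile no longer applies. It would be interesting to know whether, in the latter case, only the average of the cost functions matters.

## References

[1] S. Alpern and S. Gal. *The Theory of Search Games and Rendezvous*. Kluwer, 2003.

[2] S. Angelopoulos, D. Arsénio, and C. Dürr. Infinite linear programming and online searching with turn cost. *Theoretical Computer Science*, 2017. doi:10.1016/j.tcs.2017.01.013.

[3] R. Baeza-Yates, J. Culberson, and G. Rawlins. Searching in the plane. *Information and Computation*, 106:234–252, 1993.

[4] A. Beck and D. J. Newman. Yet more on the linear search problem. *Israel Journal of Mathematics*, 8:419–429, 1970.

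[5] H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática*, 22:1–37, 1991.

[6] P. Bose and J.-L. De Carufel. Towards a general framework for searching on a line and searching on $m$ rays. arXiv:1408.6812, 2014.

[7] P. Bose, J.-L. De Carufel, and S. Durocher. Searching on a line: A complete characterization of the optimal solution. *Theoretical Computer Science*, 569:24–42, 2015.

[8] É. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56:2597–2604, 1997.

[9] J. Czyzowicz, E. Kranakis, D. Krizanc, L. Narayanan, J. Opatrny, and S. Shende. Linear search with terrain-dependent speeds. arXiv:1701.03047, 2017.

[10] M. Degryse, I. Saakour, C. Dürr, and S. Angelopoulos. The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106, 2026.

[11] E. D. Demaine, S. P. Fekete, and S. Gal. Online searching with turn cost. *Theoretical Computer Science*, 361:342–355, 2006.

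[12] S. Gal. Minimax solutions for linear search problems. *SIAM Journal on Applied Mathematics*, 27:17–30, 1974.

[13] M.-Y. Kao, Y. Ma, M. Sipser, and Y. Yin. Optimal constructions of hybrid algorithms. *Journal of Algorithms*, 29:142–164, 1998.

[14] M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation*, 131:63–79, 1996.

[15] O. Kella. Star search — a different show. *Israel Journal of Mathematics*, 81:145–159, 1993.

[16] A. López-Ortiz and S. Schuierer. The ultimate strategy to search on $m$ rays? *Theoretical Computer Science*, 261:267–295, 2001.

[17] J. Sugie and T. Hara. Nonlinear oscillations of second order differential equations of Euler type. *Proceedings of the American Mathematical Society*, 124:3173–3181, 1996.

[18] J. Sugie and K. Kita. Oscillation criteria for second order nonlinear differential equations of Euler type. *Journal of Mathematical Analysis and Applications*, 253:414–439, 2001.

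[19] H. F. Weinberger. Long-time behavior of a class of biological models. *SIAM Journal on Mathematical Analysis*, 13:353–396, 1982.
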